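# Batch List-Decodable Learning via a Reduction to Single Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider learning from batches of $n$ samples when only an $\alpha$-fraction of the batches are genuine. Diakonikolas, Kane, Karmalkar, Liu and Pittas solved linear regression in this model in polynomial time for $n=\alpha^{-\delta}$, assuming certifiably bounded higher moments. They also observed that the batch problem is at least as hard as the single-sample problem with inlier fraction $\alpha^{1/n}$.

We prove a converse that holds for every estimation problem. Take any deterministic statistical query (SQ) algorithm that succeeds at inlier fraction $(1-\epsilon)\alpha^{1/n}$, even after a small constant fraction of the inliers is deleted. We convert it, as a black box, into a list decoder for batches of size $n$. The overhead is polynomial for fixed $n$ and $\epsilon$, and the threshold $\alpha^{1/n}$ is exact.

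A second reduction applies to SQ algorithms that are robust to a minority of outliers by a second-moment argument, such as the standard filter. It gives polynomial time, batch size $O_\delta(\alpha^{-\delta})$ and list size $O(1/\alpha)$, for any constant $\delta>0$. For regression, it removes the higher-moment assumption.

## 1 Introduction

Federated and crowdsourced data sets come from many contributors. Each supplies only a few samples, and most may be unreliable. The learner does know which samples arrived together. We ask how much this knowledge is worth to an efficient algorithm.

**Definition 1.1 (List-Decodable Learning from Batches).** An estimation problem consists of a family of distributions $D$ on a domain $\mathcal X$, and a set of *correct* solutions for each $D$. We observe independent batches from $\alpha D^{\otimes n}+(1-\alpha)P_{\rm out}$. Here $D$ is an unknown member of the family and $P_{\rm out}$ is an arbitrary distribution on $\mathcal X^n$. Batches from the first component are *genuine*. The task is to output a short list that contains a correct solution for $D$.

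For $n=1$ this is list-decodable learning [CSV17]. The effect of larger $n$ has mainly been studied for linear regression. There, single samples lead to running time $d^{\mathrm{poly}(1/\alpha)}$ in dimension $d$ [KKK19, RY20], and SQ algorithms cannot avoid this [DKPPS21]. Das, Jain, Kong and Sen [DJKS22] obtained polynomial time with $n=\tilde O(1/\alpha)$. Diakonikolas, Kane, Karmalkar, Liu and Pittas [DKKLP25] reduced the batch size to $O_k(\alpha^{-6/k})$ at cost $d^{O(k)}$, using Sum-of-Squares (SoS) certificates for moments of degree $\Theta(k)$.

The last appendix of [DKKLP25] gives a limit on such improvements. Grouping single samples with inlier fraction $\gamma$ produces batches with genuine fraction $\gamma^n$. So a batch algorithm at $\alpha$ is also a single-sample algorithm at $\alpha^{1/n}$. These instances are very special, because their samples are independent. A general adversary can correlate the samples of a batch in any way. This leads to our main question.

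> *Are arbitrary batches of size $n$, of which an $\alpha$-fraction are genuine, as useful as single samples with inlier fraction $\alpha^{1/n}$?*

We show that they are, for every estimation problem, when the single-sample algorithm is an SQ algorithm.

### 1.1 Our Results

Write $Q(f)=\int f\,dQ$. A *$(q,\tau)$-SQ algorithm* [Kea98] makes at most $q$ adaptive queries $f:\mathcal X\to[-1,1]$. It is *run on* a distribution $Q$ if every answer is within $\tau$ of $Q(f)$. Throughout, $\tau\le1/2$ and the algorithm $\mathcal A$ is deterministic. Its output may itself be a list. We let $t_{\mathcal A}$ bound the time of a run and the time to evaluate a query.

**Definition 1.2 (Tolerance).** A distribution $Q$ is a *$(\gamma,\eta)$-corruption* of $D$ if $Q\ge\gamma D'$ for some measure $0\le D'\le D$ of mass at least $1-\eta$. An SQ algorithm is *$(\gamma,\eta)$-tolerant* if its output is correct for $D$ whenever it is run on such a $Q$.

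The case $\eta=0$ is Definition 1.1 with $n=1$. A positive $\eta$ also lets the adversary delete some inliers.

**Theorem 1.3 (Root Theorem).** *Let $\alpha\in(0,1)$, $\epsilon\in(0,1/2]$, $\eta\in[0,1/2]$ and $n\ge1$. Let $\mathcal A$ be a $(\gamma,\eta)$-tolerant $(q,\tau)$-SQ algorithm, where*
$$\gamma=(1-\epsilon)\,\alpha^{1/n}.$$
*Put $b=\min(1/\eta,4/\tau)$ and $\Lambda=(b^n/\alpha)^{O(\epsilon^{-2}\log(b/\epsilon))}$. There is an algorithm that draws $q\,\tau^{-O(n)}(\alpha\epsilon)^{-O(1)}$ batches of size $n$, runs in time $t_{\mathcal A}(q\Lambda/\tau)^{O(n)}$, and returns at most $\Lambda$ outputs of $\mathcal A$. With probability at least $0.9$, one of them is correct.*

For constant $n$, $\epsilon$ and $\eta>0$, the overhead is polynomial and the list has size $\mathrm{poly}(2/\alpha)$. For $\eta=0$ the overhead is quasi-polynomial.

The theorem already applies to pairs, where it raises the inlier fraction from $\alpha$ to nearly $\sqrt\alpha$. Together with the grouping reduction, it determines thresholds exactly. Suppose the infimum of inlier fractions solvable in polynomial time from single samples is $\gamma^*$, and that it is approached by tolerant SQ algorithms with $\eta>0$. Then the infimum for batches of any fixed size $n$, over all algorithms, is $(\gamma^*)^n$.

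The theorem can also be applied to blocks of samples. A tolerant SQ algorithm that needs batches of size $n_0(\alpha)$ yields an algorithm that needs only $k\cdot n_0(\alpha^{1/k}/2)$. For such algorithms, the step from batch size $\mathrm{poly}(1/\alpha)$ to $\alpha^{-\delta}$ is automatic.

If $\mathcal A$ handles only a small fraction of outliers, Theorem 1.3 needs $n=\Omega(\log(1/\alpha))$ and takes quasi-polynomial time. Our second result achieves polynomial time for the following class. For a finite family $\mathcal F$ of functions, let $\|u\|_{\mathcal F}$ be the least $\ell_1$-norm of the coefficients in a representation of $u$ as a linear combination of $\mathcal F$.

**Definition 1.4 (Variance-Robustness).** $Q$ is *$(\epsilon,\tau)$-close* to $D$ on $\mathcal F$ if every $u\in\mathrm{span}\,\mathcal F$ satisfies
$$|Q(u)-D(u)|\le\epsilon\sqrt{Q(u^2)+D(u^2)}+\tau\|u\|_{\mathcal F}.\tag{1}$$
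A $(q,\tau)$-SQ algorithm is *$\epsilon$-variance-robust* if its output is correct for $D$ whenever it is run on a $Q$ satisfying (1), where $\mathcal F$ consists of the queries of that run and the constant $1$.

By Cauchy–Schwarz, (1) holds whenever $d_{\rm TV}(Q,D)\le\epsilon^2/2$. This is the inequality behind many identifiability proofs in robust statistics [DK23]. We show in Appendix A that the standard filter is variance-robust. So is any algorithm that accesses the data through adaptive calls to it.

**Theorem 1.5 (Polynomial Time from Small Batches).** *Let $\alpha\in(0,1)$, $\epsilon\in(0,1/2]$ and $k\in\mathbb Z_+$, and let $\mathcal A$ be an $\epsilon$-variance-robust $(q,\tau)$-SQ algorithm. Suppose that*
$$n\ge Ck\,\alpha^{-1/k}/\epsilon^2$$
*for a large absolute constant $C$. There is an algorithm that draws $q(n/\tau)^{O(k)}$ batches of size $n$, runs in time $t_{\mathcal A}(qn/(\alpha\tau))^{O(k)}$, and returns $\lceil20/\alpha\rceil$ outputs of $\mathcal A$. With probability at least $0.9$, one of them is correct.*

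**Corollary 1.6.** *Let $\epsilon_n=\sqrt{k/n}\,\alpha^{-1/(2k)}$ be at most a small constant. For fixed $k$, each of the following tasks can be solved in polynomial time from batches of size $n$, with a list of size $O(1/\alpha)$.*

1. ***Regression.** Let $y=\langle\beta^*,X\rangle+\zeta$, where $\mathbb E XX^\top=I$ and $\mathbb E\langle v,X\rangle^4=O(1)$ for unit $v$. Let $\zeta$ be independent of $X$, centered, and of variance at most $\sigma^2$. Estimate $\beta^*$ to error $O(\sigma\epsilon_n)$. Given $\|\beta^*\|\le B$, the time is polylogarithmic in $B/\sigma$.*
2. ***Gaussians.** Learn $\mathcal N(0,\Sigma)$ to total variation distance $O(\epsilon_n)$. Given $I\preceq\Sigma\preceq\kappa I$, the time is polylogarithmic in $\kappa$.*
3. ***Classification.** Let $y\in\{\pm1\}$, and let $\phi(x)\in\mathbb R^d$ be known features that are orthonormal under $D$. Find a classifier with error at most $\min_c\mathbb E(y-\langle c,\phi(x)\rangle)^2+O(\epsilon_n^2)$.*

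Part 1 gives the main guarantee of [DKKLP25] with no moments beyond the fourth, no SoS certificates, and no Gaussian assumption on the noise. Theorem 1.3 also covers constant batch sizes, which are out of reach of Theorem 1.5 when $\alpha$ is small.

**Corollary 1.7.** *Fix $n\ge1$. Let $D$ be a distribution on $\mathbb R^d$ with covariance at most $I$ and mean of norm at most $B$. From batches of size $n$, in time $\mathrm{poly}(d,B,1/\alpha)$, one can list $\mathrm{poly}(2/\alpha)$ vectors, one of which is within $O(\alpha^{-1/(2n)})$ of the mean.*

Appendix B shows that Theorem 1.3 fails for $\gamma=(1+c)\alpha^{1/n}$, for every constant $c>0$. It also gives SQ evidence that the exponents $O(n)$ and $O(k)$ are necessary. We do not know whether Theorem 1.3 has polynomial overhead at $\eta=0$. We also do not know whether Theorem 1.5 extends to all SQ algorithms that are robust in total variation.

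### 1.2 Technical Overview

**Why the Root Appears.** Suppose we knew the batch distribution, and reveal a batch one sample at a time. The posterior probability that it is genuine starts at $\alpha$. If the conditional law of the next sample is below $\gamma D$ at some point, then seeing that point multiplies the posterior by more than $1/\gamma$. For $\gamma=\alpha^{1/n}$ this cannot happen $n$ times. Hence some conditional law dominates $\gamma D$.

**Replacing Conditioning by Prediction.** We cannot condition on a point of a large domain, since it never appears twice. Instead, we fit a model that predicts the next sample of every batch, and run $\mathcal A$ on its predictions. The model only has to pass tests built from the queries of these runs.

**Failures Certify Progress.** If a run on $Q$ is wrong, duality gives a nonnegative combination $g$ of its queries with $Q(g)\le\gamma D(g)$. We do not know $g$. But a model that passes a test for each query also passes it for $g$. Reweighting batches by $g$, with an importance weight that corrects for the model, raises the genuine share by almost $1/\gamma$. This reweighting takes place only in the analysis.

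**From Products to Sums.** The argument above multiplies $n$ unknown functions, which costs a power $n$. For a variance-robust algorithm, a failure gives a statistic with positive drift on genuine batches and bounded variance under the model. Such statistics can be added. We add them within blocks and multiply only $k$ block sums. Because the blocks are disjoint, second moments suffice.

### 1.3 Related Work

**Learning from Batches.** The study of untrusted batches began with discrete distributions and an honest majority [QV18, CLM20, JO20]. The closest results for a dishonest majority are [DJKS22, DKKLP25], and both concern regression. Our Lemmas 5.2 and 5.3 play the role that the SoS Marcinkiewicz–Zygmund inequality plays in [DKKLP25]. We need no list pruning.

**Techniques.** Blanc, Lange, Malik and Tan [BLMT22] used duality to reduce an SQ transcript to a single query, in order to compare adaptive and oblivious adversaries. Lemma 4.1 adapts their idea. Updating a model until it passes a family of tests is the method of [TTV09], of multicalibration [HKRR18] and of outcome indistinguishability [DKRRY21]. We control overfitting by the usual description-length argument. Conditioning on a few coordinates is familiar from correlation rounding [BRS11].

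**Organization.** Section 2 fixes notation and Section 3 gives the prediction routine. Sections 4 and 5 prove Theorems 1.3 and 1.5. The appendices contain the applications and the lower bounds.

## 2 Preliminaries

**Notation.** Logarithms are natural, and arithmetic on reals has unit cost. We arrange $m$ batches as the rows of an $m\times n$ array and let $G\subseteq[m]$ be the set of genuine rows. The symbols $\mathbb E_j$ and $\mathbb E_{j\in G}$ denote uniform averages over all rows and over $G$. Given $G$, the genuine entries are i.i.d. from $D$ and independent of the other rows. For a fixed column, $\hat D$ is the uniform distribution on its genuine entries. We call $\|u\|_{\mathcal F}$ the *coefficient norm* and omit $\mathcal F$ when it is clear.

**Transcripts.** When we run $\mathcal A$ on an explicit distribution $Q$, we answer $f$ by rounding $Q(f)$ to the nearest multiple of $\tau$. The error is at most $\tau/2$, and there are at most $(3/\tau)^q$ possible transcripts. We add the constant $1$ to the queries of every transcript.

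## 3 Predicting a Column

Both reductions process the columns in order. Fix a column, and shuffle its entries uniformly into a list $Y$, treating equal values as distinct entries. Let $y_j\in Y$ be the entry of row $j$.

A *model* $K$ assigns to each row $j$ a strictly positive distribution $K_j$ on $Y$. For a function $T(j,y)$, we write $K_j(T)$ for $\sum_yK_j(y)T(j,y)$, and use $\hat D(T)$ in the same way. A *seed* is a row or a tuple of rows.

A *test rule* maps a model $K$ and a family $\mathcal Z$ of seeds to at most $N$ functions $T:[m]\times Y\to[-1,1]$. It may use $Y$ and anything computed from earlier columns. It may not use the assignment $j\mapsto y_j$.

**Algorithm 1: Fit** (with accuracy $\xi\le1$ and $L$ seeds per round)

1. Set every $K_j$ to the uniform distribution on $Y$.
2. Draw a fresh family $\mathcal Z$ of $L$ independent uniform seeds, and compute the tests.
3. Return $(K,\mathcal Z)$ if every test satisfies
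$$\big|\mathbb E_j[T(j,y_j)-K_j(T)]\big|\le\xi.\tag{2}$$
4. Otherwise choose a violated test, with its sign chosen so that the average in (2) is positive. Multiply each $K_j(y)$ by $1+\xi T(j,y)/2$, renormalize, and go to Step 2.

At termination, every linear combination $u$ of the final tests satisfies (2) with $\xi\|u\|$ on the right.

**Lemma 3.1 (Termination).** *Fit makes at most $R=\lceil4\xi^{-2}\log m\rceil$ updates.*

*Proof.* The potential $\mathbb E_j\log(1/K_j(y_j))$ starts at $\log m$ and is nonnegative. We have $x-x^2\le\log(1+x)\le x$ for $|x|\le1/2$. So an update lowers the potential by at least $(\xi/2)\xi-\xi^2/4=\xi^2/4$. ∎

Think of the seeds of all rounds as drawn in advance. The *background* consists of these seeds, the set $G$, the processing of the earlier columns, the list $Y$, and the entries $y_j$ for $j\notin G$. It determines $\hat D$.

**Lemma 3.2 (No Overfitting).** *Suppose the background assigns a function $\Phi:G\times Y\to[-1,1]$ to each pair $(K,\mathcal Z)$. Suppose also that $|G|\ge32t^{-2}\big((R+1)\log(2N)+\log(2/\delta)\big)$. With probability at least $1-\delta$, the function assigned to the output of Fit satisfies*
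$$\big|\mathbb E_{j\in G}[\Phi(j,y_j)-\hat D(\Phi)]\big|\le t.$$

*Proof.* Given the background, the genuine entries are matched to $G$ by a uniformly random bijection. Fix $\Phi$. Swapping two entries changes $\sum_{j\in G}\Phi(j,y_j)$ by at most $4$. Exposing the bijection row by row and applying Azuma's inequality bounds the failure probability by $2e^{-|G|t^2/32}$.

The output of Fit is determined by the background and by the indices and signs of the tests used in updates. So there are at most $(2N)^{R+1}$ possible outputs, and a union bound finishes the proof. ∎

## 4 The Root Theorem

### 4.1 A Wrong Output Has a Witness

**Lemma 4.1 (Witness).** *Let $\mathcal A$ be $(\gamma,\eta)$-tolerant. Consider a transcript that is produced by some distribution and whose output is incorrect for $D$. There are functions $g$ and $\tilde g$ on $\mathcal X$, depending only on the transcript and $D$, with the following properties.*

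1. *$g\ge0$ is a combination of the queries, with $\|g\|\le4/\tau$.*
2. *$0\le\tilde g\le\min(g,b)$ and $D(\tilde g)=1$.*
3. *$Q(g)\le\gamma$ for every $Q$ that produces the transcript.*

*Proof.* Let $f=(f_1,\dots,f_q)$ be the queries and $a$ the answers. The vectors $Q'(f)$, as $Q'$ ranges over the $(\gamma,\eta)$-corruptions of $D$, form a convex set. By tolerance, this set misses the box $a+[-\tau,\tau]^q$. So some $c$ with $\|c\|_1=1$ satisfies $\langle c,Q'(f)\rangle\ge\langle c,a\rangle+\tau$ for all such $Q'$.

Put $u=\langle c,f\rangle-\inf_x\langle c,f(x)\rangle$. Then $0\le u\le2$ and $\|u\|\le2$. Every $Q$ that produces the transcript satisfies $Q(u)+\tau/2\le Q'(u)$.

Choose $t\in[0,2]$ with $D(u>t)\le\eta\le D(u\ge t)$, and put $\mu=D(\min(u,t))$. Let $D'$ be $D$ with mass $\eta$ removed from the largest values of $u$, so that $D'(u)=\mu-\eta t$. Complete $\gamma D'$ to a distribution by adding an atom where $u$ is arbitrarily close to $0$. This gives
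$$Q(u)+\tau/2\le\gamma(\mu-\eta t).$$
In particular $\mu\ge\max(\tau/2,\eta t)$. Take $g=u/\mu$ and $\tilde g=\min(u,t)/\mu$. ∎

### 4.2 Averaging a Few Predictions

We will run $\mathcal A$ on the average of the predictions for $s$ rows. The next lemma controls the resulting importance weights. It needs no tail assumption.

**Lemma 4.2.** *Let $Z$ be a positive random variable, let $\bar Z$ be the average of $s$ independent copies, and let $\theta\in(0,1)$. With probability at least $1-e^{-s\theta^2/2}$ over $\bar Z$, we have $\mathbb E_Z\min(2,\bar Z/Z)\ge1-\theta$.*

*Proof.* By continuity, some $t>0$ satisfies $\mathbb E\min(Z/t,2)=1+\theta$. Hoeffding's inequality for this truncated variable gives $\bar Z\ge t$ with the stated probability. Now apply $\min(2,1/r)\ge2-\min(r,2)$ with $r=Z/t$. ∎

### 4.3 Putting Things Together

Set
$$\theta=\frac\epsilon8,\quad s=\Big\lceil\frac2{\theta^2}\log\frac{2b}\theta\Big\rceil,\quad p=\frac12\Big(\frac{\alpha}{2(4b)^n}\Big)^s,\quad A=\frac8\tau,\quad \xi=\frac{\epsilon\alpha}{10(2A)^n},$$
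and let $L=\lceil8p^{-1}\log(100n(R+1))\rceil$. A seed is a tuple $z\in[m]^s$. Given a model, define
$$Q_z=\frac1s\sum_{t=1}^sK_{z_t},\qquad\omega_z(j,y)=\min\Big(2,\frac{Q_z(y)}{K_j(y)}\Big).$$

**Algorithm 2: Root**

1. Let $\mathcal H_0$ consist of the all-ones vector in $\mathbb R^m$.
2. For $i=1,\dots,n$:
   - Run Fit on column $i$ with the tests $\frac12H(j)\,\omega_z(j,y)f(y)$. Here $H\in\mathcal H_{i-1}$, $z\in\mathcal Z$, and $f$ is a query of $\mathcal A$ on $Q_z$.
   - Let $\mathcal H_i$ consist of the vectors $j\mapsto T(j,y_j)$, for the final tests $T$.
   - Sample $\lceil10/p\rceil$ seeds $z$ from the final $\mathcal Z$, and list the output of $\mathcal A$ on each $Q_z$.

*Proof of Theorem 1.3.* There are at most $N=(L(q+1))^n$ tests per round. For a suitable $m=q\,\tau^{-O(n)}(\alpha\epsilon)^{-O(1)}$, the following hold with probability at least $0.98$.

- $|G|\ge(1-\epsilon/4)\alpha m$, and $|G|$ is large enough for Lemma 3.2 with $t=\theta(4b)^{-n}$ and $\delta=0.01/n$.
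- In every column, $\hat D(\tilde g)\ge1-\theta$ for all the witnesses of Lemma 4.1.

The second item follows from Hoeffding's inequality and a union bound over transcripts. The bounds on time and list size follow from the choice of parameters.

Call a column *successful* if at least a $p/2$ fraction of its final seeds give a correct output. If some column is successful, the list contains a correct output with probability at least $1-e^{-5}$.

Suppose that none of the first $i$ columns is successful. We show by induction that, except with probability $0.02i/n$, there are vectors $F_i\ge\tilde F_i\ge0$ with
$$\|F_i\|_{\mathcal H_i}\le A^i,\qquad\mathbb E_jF_i\le\gamma^i+2A^i\xi,\tag{3}$$
$$\tilde F_i\le(2b)^i,\qquad\mathbb E_{j\in G}\tilde F_i\ge(1-\epsilon/2)^i.\tag{4}$$
These vectors depend only on $G$, $D$ and the processing of the first $i$ columns. Start with $F_0=\tilde F_0=\mathbf 1$, and consider column $i$.

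*Choosing a seed.* Let $\nu$ be the distribution on $G$ proportional to $\tilde F_{i-1}$. By (4), $\nu(j)\le2(4b)^n/(\alpha m)$. Call a seed $z$ *representative* for a model if
$$\mathbb E_{j\sim\nu}\,\omega_z(j,y)\ge1-\theta$$
for all $y$ outside a set of $\hat D$-measure at most $\theta/b$.

Apply Lemma 4.2 to $Z=K_j(y)$ with $j\sim\nu$, for each $y$, and then apply Markov's inequality. This shows that a seed from $\nu^{\otimes s}$ is representative with probability at least $1/2$. A uniform seed is therefore representative with probability at least $p$.

In each round, the seeds are drawn after the model is fixed. By a Chernoff bound, a $p/2$ fraction of them are representative in every round, except with probability $0.01/n$. Since the column is not successful, some representative final seed gives an incorrect output. Let $z$ be the first such seed and let $g,\tilde g$ be its witnesses. Define
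$$F_i(j)=F_{i-1}(j)\,\omega_z(j,y_j)\,g(y_j),\qquad\tilde F_i(j)=\tilde F_{i-1}(j)\,\omega_z(j,y_j)\,\tilde g(y_j).$$
The first bounds in (3) and (4) are immediate.

*The total weight falls.* We have $K_j(y)\omega_z(j,y)\le Q_z(y)$ and $g\ge0$. Hence $K_j(\omega_zg)\le Q_z(g)\le\gamma$ for every row $j$. Since $F_{i-1}\ge0$, (2) gives
$$\mathbb E_jF_i\le\gamma\,\mathbb E_jF_{i-1}+A^i\xi.$$
This proves (3).

*The genuine weight survives.* Since $z$ is representative and $\tilde g\le b$,
$$\mathbb E_{j\sim\nu}\hat D(\omega_z\tilde g)\ge(1-\theta)\big(\hat D(\tilde g)-\theta\big)\ge1-3\theta.$$
The function $\Phi=\tilde F_{i-1}\omega_z\tilde g/(2b)^n$ is determined by the background and $(K,\mathcal Z)$; we take $\Phi=0$ if no such $z$ exists. By Lemma 3.2, except with probability $0.01/n$,
$$\mathbb E_{j\in G}\tilde F_i\ge(1-3\theta)\,\mathbb E_{j\in G}\tilde F_{i-1}-\theta2^{-n}\ge(1-4\theta)\,\mathbb E_{j\in G}\tilde F_{i-1}.$$
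This proves (4) and completes the induction.

If no column is successful, then (3) and (4) at $i=n$ give
$$(1-\epsilon/4)\,\alpha(1-\epsilon/2)^n\le\mathbb E_jF_n\le(1-\epsilon/2)\,\alpha(1-\epsilon/2)^n+\epsilon\alpha2^{-n}/5.$$
Here we used $(1-\epsilon)^n\le(1-\epsilon/2)^{n+1}$. This inequality is false, so some column is successful. The failure probabilities sum to less than $0.1$. ∎

## 5 Polynomial Time for Variance-Robust Algorithms

In this section a seed is a single row $z$. For rows $j$ and $z$, define
$$h(y)=\frac{K_z(y)-K_j(y)}{K_z(y)+K_j(y)},\qquad\Delta=(K_j+K_z)(h^2).$$
We suppress their dependence on $j$ and $z$. Consider the functions
$$(1+h)f\quad\text{for each query $f$ of $\mathcal A$ on $K_z$},\qquad\text{and}\qquad\frac{\epsilon(3h+h^2)}{\sqrt\Delta+\epsilon}.$$
Each such function $\varphi(j,y)$ is bounded by $4$. The centered functions $(\varphi-K_j(\varphi))/8$ are the *basic functions* of $z$.

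Set $M=30/(\epsilon\tau)$, $\xi=(2nM)^{-2k}/n$ and $L=\Theta(M^4\log(nR)/\alpha)$, with a large constant.

**Algorithm 3: Small-Batches**

1. For $i=1,\dots,n$:
   - Run Fit on column $i$. The tests are all products of at most $2k$ factors, each a stored vector or a basic function of a seed in $\mathcal Z$.
   - For each basic function $T$ of a final seed, store the vector $j\mapsto T(j,y_j)$.
2. Repeat $\lceil20/\alpha\rceil$ times: choose a uniform column and a uniform row $z$, and list the output of $\mathcal A$ on that column's $K_z$.

### 5.1 A Single Column

Fix a column and a model. Call $z\in G$ *bad* if $K_z$ is not $(\epsilon,\tau/2)$-close to $\hat D$ on the queries of $\mathcal A$ on $K_z$. Let $\pi$ be the fraction of $G$ that is bad.

**Lemma 5.1 (Drift).** *There are a number $W\ge0$ and functions $S_z(j,y)$, for $z\in G$, with the following properties.*

- *(a) $S_z$ is a combination of the basic functions of $z$, with $\|S_z\|\le M$.*
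- *(b) $K_j(S_z)=0$ and $K_j(S_z^2)\le625$ for every row $j$.*
- *(c) $\mathbb E_{j,z\in G}\hat D(S_z)\ge\epsilon(\pi-1/4)+W$.*
- *(d) $\mathbb E_{j,z\in G}\hat D(S_z^2)=O(1+W/\epsilon)$.*

*Proof.* For bad $z$, take a function that violates closeness and scale it so that the right side of the inequality equals $\epsilon$. After choosing its sign, we obtain $u_z$ with
$$(\hat D-K_z)(u_z)\ge\epsilon,\qquad(\hat D+K_z)(u_z^2)\le1,\qquad\|u_z\|\le1/\tau.$$
For the other $z$, put $u_z=0$. Define
$$U_z=(1+h)u_z+\frac{6(3h+h^2)}{\sqrt\Delta+\epsilon},\qquad S_z=U_z-K_j(U_z).$$
Then $\|S_z\|\le8(1/\tau+6/\epsilon)\le M$, which is (a).

Pointwise on $Y$ we have $(1+h)K_j=(1-h)K_z$, and hence $(1+h)^2K_j\le K_z$. Also $|3h+h^2|\le4|h|$ and $K_j(h^2)\le\Delta$. So $U_z$ has $L_2(K_j)$-norm at most $1+24$, which gives (b).

Put $x=\sqrt{\Delta+\hat D(h^2)}$ and $W=\mathbb E_{j,z\in G}[x^2/(\sqrt\Delta+\epsilon)]$. The pointwise identity and Cauchy–Schwarz give
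$$(\hat D-K_j)\big((1+h)u_z\big)=(\hat D-K_z)(u_z)+(\hat D+K_z)(hu_z)\ge\epsilon\,\mathbf 1[z\text{ is bad}]-x.$$
Exchanging $j$ and $z$ negates $h$ and preserves $\Delta$ and $x$. Since $(K_z-K_j)(h)=\Delta$,
$$(\hat D-K_j)(3h+h^2)+(\hat D-K_z)(-3h+h^2)=2x^2.$$
Therefore $\mathbb E_{j,z\in G}\hat D(S_z)\ge\epsilon\pi-\mathbb E_{j,z\in G}\,x+6W$.

If $x\ge\epsilon/4$, then $\sqrt\Delta+\epsilon\le5x$. So in all cases $x\le\epsilon/4+5x^2/(\sqrt\Delta+\epsilon)$, and (c) follows.

Finally, $|K_j(U_z)|\le25$ and $\hat D(u_z^2)\le1$. Hence $\hat D(S_z^2)=O\big(1+\hat D(h^2)/(\sqrt\Delta+\epsilon)^2\big)$, which gives (d). ∎

For the final model of column $i$, let $S^{(i)}$ be the average of $S_z$ over the genuine seeds in the final $\mathcal Z$ (or $0$ if there are none). Put $\delta_i(j)=S^{(i)}(j,y_j)$. By convexity, $S^{(i)}$ satisfies (b) and has coefficient norm at most $M$.

### 5.2 Decoupled Moment Bounds

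On a uniformly random row, the $\delta_i$ behave like martingale differences.

**Lemma 5.2.** *For all disjoint $I_1,\dots,I_k\subseteq[n]$,*
$$\mathbb E_j\prod_{l=1}^k\Big(\sum_{i\in I_l}\delta_i(j)\Big)^2\le2(625n/k)^k.$$

*Proof.* Let $\sigma_{l,i}=\sum_{i'\in I_l,\,i'\le i}\delta_{i'}$, and define
$$\Psi_i=\prod_{l=1}^k\big(\sigma_{l,i}^2+625\,|I_l\cap(i,n]|\big).$$
Then $\Psi_0\le(625n/k)^k$, and $\Psi_n$ is the product in the statement.

If $i$ lies in no block, then $\Psi_i=\Psi_{i-1}$. If $i\in I_l$, let $V\ge0$ be the product of the other $k-1$ factors. Then $\Psi_i(j)-\Psi_{i-1}(j)$ is the value at $(j,y_j)$ of
$$V\cdot\big(2\sigma_{l,i-1}S^{(i)}+(S^{(i)})^2-625\big).$$
This function has nonpositive mean under every $K_j$, by (b). It is a combination of the final tests of column $i$, with coefficient norm at most $(2nM)^{2k}$. So (2) gives $\mathbb E_j\Psi_i\le\mathbb E_j\Psi_{i-1}+1/n$. Summing over $i$ proves the lemma. ∎

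**Lemma 5.3.** *Let $a\in\mathbb R^n$. Place each index independently and uniformly in one of $2k$ blocks $I_1,\dots,I_{2k}$, and put $\Pi(a)=\mathbb E\prod_{l=1}^k(\sum_{i\in I_l}a_i)^2$. Then*
$$\Big|\sum_ia_i\Big|\le8\sqrt k\,\|a\|_2+8k\,\Pi(a)^{1/(2k)}.$$

*Proof.* Let $\sigma=\sum_ia_i$, and assume $|\sigma|>8\sqrt k\|a\|_2$. Each block sum has mean $\sigma/(2k)$ and variance at most $\|a\|_2^2/(2k)$. Call a block *large* if its sum has absolute value at least $|\sigma|/(4k)$.

By Chebyshev's inequality, each block is large with probability at least $7/8$. So at least $k$ blocks are large with probability at least $3/4$. By symmetry, the first $k$ are all large with probability at least $\frac34\binom{2k}k^{-1}\ge4^{-k}$. Thus $\Pi(a)\ge(\sigma/(8k))^{2k}$. ∎

### 5.3 Putting Things Together

*Proof of Theorem 1.5.* There are at most $N=(nL(q+2)+1)^{2k}$ tests per round. Note that $1/\epsilon\le n$ and $1/\alpha\le n^k$. For a suitable $m=q(n/\tau)^{O(k)}$, with probability at least $0.95$ we have $|G|\ge\alpha m/2$, and the following hold in every column.

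1. $|\hat D(ff')-D(ff')|\le\tau^2/16$ for all queries $f,f'$ of a common transcript. This follows from Hoeffding's inequality and a union bound.
2. Averaging $z$ over the genuine final seeds, instead of over $G$, changes the left side of (c) by at most $\epsilon/16$ and that of (d) by at most $1$. This follows from Hoeffding's inequality in each round, since the seeds are fresh and $|S_z|\le M$.
3. The averages over $G$ of $\delta_i$ and $\delta_i^2$ are within $\epsilon/16$ and $1$ of those of $\hat D(S^{(i)})$ and $\hat D((S^{(i)})^2)$, respectively. This follows from two applications of Lemma 3.2.

Write $\pi_i$ and $W_i$ for the quantities of Lemma 5.1 in column $i$. Items 2 and 3, together with convexity, give
$$\mathbb E_{j\in G}\delta_i\ge\epsilon(\pi_i-3/8)+W_i,\qquad\mathbb E_{j\in G}\delta_i^2=O(1+W_i/\epsilon).$$

Suppose that the average of the $\pi_i$ is at least $1/2$, and put $\mu=\epsilon/8+\frac1n\sum_iW_i$. Write $\delta(j)=(\delta_1(j),\dots,\delta_n(j))$. Then
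$$\mathbb E_{j\in G}\sum_i\delta_i(j)\ge n\mu,\qquad\mathbb E_{j\in G}\|\delta(j)\|_2^2=O(n\mu^2/\epsilon^2).$$
Since $\Pi\ge0$, Lemma 5.2 gives $\mathbb E_{j\in G}\Pi(\delta(j))\le(4/\alpha)(625n/k)^k$. Average Lemma 5.3 over $G$ and apply Jensen's inequality:
$$n\mu\le O\big(\sqrt{kn}\,\mu/\epsilon\big)+400\sqrt{kn}\,\alpha^{-1/(2k)}=O\big(n\mu/\sqrt C\big).$$
The last step uses $\mu\ge\epsilon/8$ and the assumption on $n$. For large $C$ this is a contradiction.

So a uniform choice of column and row gives a genuine row that is not bad with probability at least $\alpha/4$. For such a row $z$, item 1 lets us replace $\hat D$ by $D$ in the closeness inequality, at a cost of at most $(\epsilon\tau/4+\tau^2/16)\|u\|$. Thus $K_z$ is $(\epsilon,\tau)$-close to $D$ on the queries of its run, and the output of $\mathcal A$ is correct. All $\lceil20/\alpha\rceil$ trials fail with probability at most $e^{-5}$. The running time follows from the bounds on $m$, $R$ and $N$. ∎

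## Appendix A: Applications

**Lemma A.1 (The Filter Is Variance-Robust).** *Let $\epsilon$ be at most a small constant. Let $\psi:\mathcal X\to\mathbb R^d$ have covariance at most $I$ under $D$, and mean $\mu$ with $\|\mu\|\le B$. There is an $\epsilon$-variance-robust SQ algorithm that estimates $\mu$ to error $O(\epsilon)$. Its running time, $q$ and $1/\tau$ are $\mathrm{poly}(d,B,1/\epsilon)$.*

*Proof.* We use the weighted filter [DKKLMS16, DK23]. Put $\rho=B+\sqrt d/\epsilon$, and $\tau=c\epsilon^2/(d\rho^2)$ for a small constant $c$. Start with $w=w_0=\mathbf 1[\|\psi\|\le\rho]$, so that $D(1-w_0)\le\epsilon^2$.

In each round, query $w$ and the entries of $w\psi/\rho$ and $w\psi\psi^\top/\rho^2$. Form the estimates $\hat\mu$ of $Q(w\psi)/Q(w)$ and $\hat\Sigma$ of $Q(w(\psi-\hat\mu)(\psi-\hat\mu)^\top)$. Let $(\lambda,v)$ be the top eigenpair of $\hat\Sigma$. If $\lambda\le10$, output $\hat\mu$. Otherwise multiply $w$ by $1-\langle v,\psi-\hat\mu\rangle^2/(9\rho^2)$. Abort if $\hat\mu$ is undefined, if $\|\hat\mu\|>2\rho$, or after more than $\rho^2$ updates.

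We maintain the invariant $D(w_0-w)\le Q(w_0-w)/2$. Put $a=Q(1-w)$ and $a'=D(1-w)$, so that $a'\le\epsilon^2+a/2$. Applying (1) to $1-w$ gives $a-a'\le\epsilon\sqrt{a+a'}+2\tau$. Hence $a,a'=O(\epsilon^2)$. By the choice of $\tau$, it follows that $\|\hat\mu\|\le2\rho$, that $\|Q(w(\psi-\hat\mu))\|\le\epsilon$, and that $\hat\Sigma$ has error at most $1$ in operator norm.

Write $\mu-\hat\mu=e\,v'$ with $e\ge0$ and $v'$ a unit vector. Let $u=w\langle v',\psi-\hat\mu\rangle$. Then
$$D(u)\ge(1-a')e-\sqrt{a'},\qquad|Q(u)|\le\epsilon,\qquad(Q+D)(u^2)\le\lambda+2+e^2,\qquad\tau\|u\|\le\epsilon.$$
So (1) gives $e=O(\epsilon\sqrt{\lambda+2})$. This proves the error bound when $\lambda\le10$.

When $\lambda>10$, the function $w\langle v,\psi-\hat\mu\rangle^2$ has $Q$-mean at least $\lambda-1$ and $D$-mean at most $1+e^2\le(\lambda-1)/2$. So the update preserves the invariant. It also lowers $Q(w)$ by at least $\rho^{-2}$, so the algorithm never aborts. ∎

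Closeness on a family implies closeness on each subfamily. Adaptive sequences of calls to the filter are therefore variance-robust as well.

*Proof of Corollary 1.6.* Apply Theorem 1.5 with $\epsilon=\sqrt C\,\epsilon_n$ to the following algorithms.

*Regression* (the iteration of [DKS19]). Suppose $\|\beta-\beta^*\|\le B'$. The vector $(y-\langle\beta,X\rangle)X$ has mean $\beta^*-\beta$ and second moment at most $O(B'^2+\sigma^2)I$. After rescaling, one call to the filter gives a new $\beta$ with error $O(\epsilon)(B'+\sigma)\le B'/2+O(\epsilon\sigma)$. Repeat $O(\log(2+B/(\epsilon\sigma)))$ times.

*Gaussians* (the iteration of [CDGW19]). Maintain $A\succeq\Sigma$, starting from $\kappa I$. The flattened matrix $A^{-1/2}xx^\top A^{-1/2}$ has covariance at most $2I$. The filter gives a symmetric $\hat S$ within Frobenius distance $\epsilon'=O(\epsilon)\le1/8$ of its mean. The matrix $A'=A^{1/2}(\hat S+\epsilon'I)A^{1/2}$ satisfies $\Sigma\preceq A'\preceq\Sigma+A/4$.

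After $O(\log(2\kappa))$ steps we have $A\preceq2\Sigma$. One more call gives $\hat\Sigma=A^{1/2}\hat SA^{1/2}$ with $\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I\|_F\le2\epsilon'$. This implies total variation error $O(\epsilon)$.

*Classification* (Chow parameters, as in [DKS18]). The vector $y\phi(x)$ has second moment $I$. Its mean $c^*$ is the least-squares coefficient vector. Estimate it by $\hat c$ and output $\mathrm{sign}\langle\hat c,\phi(x)\rangle$. The error is at most $\mathbb E(y-\langle\hat c,\phi\rangle)^2=\mathbb E(y-\langle c^*,\phi\rangle)^2+\|\hat c-c^*\|^2$. ∎

*Proof of Corollary 1.7.* Put $\gamma=\alpha^{1/n}/2$ and $r=\lceil100/\gamma\rceil$. We give a $(\gamma,1/4)$-tolerant SQ algorithm that finds a subspace of dimension at most $r$ within distance $O(\gamma^{-1/2})$ of the mean $\mu$. It is a version of the subspace filter of [DKKLT21]. We may assume $d>r$.

Let $\rho=B+2\sqrt d$ and $w=\mathbf 1[\|x\|\le\rho]$. With $D'$ as in Definition 1.2, we have $D'(w)\ge1/2$. In each round, estimate $Q(wxx^\top)$ by a symmetric $\hat M$ with operator norm error at most $1$. Let $(\lambda_t,v_t)$ be its eigenpairs in decreasing order. If $\lambda_r<100$, output the span of $v_1,\dots,v_r$. Otherwise multiply $w$ by $1-\chi/\rho^2$, where $\chi(x)=\sum_{t\le r}\langle v_t,x\rangle^2/\lambda_t$. Since $Q(w\chi)\ge0.99r$, there are at most $\rho^2$ updates.

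Let $a=D'(w)$ and $\bar\mu=D'(wx)/a$. Then $\gamma a\bar\mu\bar\mu^\top\preceq\hat M+I$, so at an update $\gamma a\chi(\bar\mu)\le1.01$. Consequently
$$D'(w\chi)\le a\chi(\bar\mu)+D\big(\chi(x-\mu)\big)\le1.01/\gamma+r/100\le Q(w\chi)/40.$$
So $D'(w)$ falls by at most $1/40$ in total. Hence $a\ge1/4$ and $\|\bar\mu-\mu\|\le a^{-1/2}\le2$. At termination, every unit $v$ orthogonal to the subspace has $\gamma a\langle v,\bar\mu\rangle^2\le101$. This gives the claimed distance.

Apply Theorem 1.3 to obtain $\mathrm{poly}(2/\alpha)$ subspaces. Project one point from each of $O(1/\alpha)$ fresh batches onto each subspace. For a correct subspace, a genuine point lands within $O(\sqrt r)$ of $\mu$ with constant probability. ∎

## Appendix B: Optimality

**Proposition B.1 (The Root Is Exact).** *Fix $c\in(0,1]$, $n$ and $\alpha$ such that $\alpha^{1/n}$ is rational and $\gamma=(1+c)\alpha^{1/n}\le1$. For arbitrarily large $N$, some problem on $[N]$ has a $(\gamma,c^2/50)$-tolerant $(N,c/(8N))$-SQ algorithm, but requires lists of size $e^{\Omega(N)}$ from any number of batches of size $n$.*

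*Proof.* Let $D$ be uniform on an unknown set $S\subseteq[N]$ of size $\alpha^{1/n}N$. Call a set $U$ correct if $|U|\le(1-c/4)N$ and $|S\setminus U|\le c|S|/8$.

The algorithm queries the mass of every point and keeps those with answer at least $(1+c/2)/N$. It keeps at most $N/(1+3c/8)\le(1-c/4)N$ points. A point of $S$ is missed only if at least a $3c/16$ fraction of its mass was deleted. So at most $c|S|/8$ points of $S$ are missed.

On the other hand, the uniform distribution on $[N]^n$ dominates $\alpha D^{\otimes n}$ for every $S$. The batches may therefore be independent of $S$. A fixed $U$ is correct for a random $S$ with probability $e^{-\Omega(N)}$. ∎

The next instance is a planted constraint satisfaction problem as in [FPV15]. The proof is the standard correlation argument of [FGRVX17].

**Proposition B.2 (The Exponents).** *Fix $1\le r\le n$ and $\alpha\le\frac14(r/(en))^r$. Consider estimating, to error $1/2$, the unit-norm mean of a distribution on $\mathbb R^d$ with covariance at most $I$. An SQ algorithm that queries whole batches needs tolerance $O_n(d^{-r/8})$, or $2^{\Omega(\sqrt d)}$ queries, or a list of size $2^{\Omega(\sqrt d)}$.*

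*Proof.* A random generator matrix gives a linear code $\mathcal C\subseteq\mathbb F_2^n$ with $|\mathcal C|\le2(en/r)^r$ and dual distance greater than $r$. Choose $2^{\Omega(\sqrt d)}$ vectors $v\in\{\pm1\}^d$ with pairwise inner products at most $d^{3/4}$ in absolute value. Let $D_v$ be the law of $\sqrt d\,v_ie_i$ for uniform $i$. For large $d$, the means $v/\sqrt d$ are more than $1$ apart.

Let $P_0$ be the uniform distribution on batches $(\sqrt d\,s_te_{i_t})_{t\le n}$ with signs $s_t$. Define $P_v$ as follows. With probability $1/2$, sample from $P_0$. Otherwise sample from $D_v^{\otimes n}$ and flip the signs according to a uniform codeword. Then $P_v\ge\alpha D_v^{\otimes n}$, and
$$\frac{dP_v}{dP_0}-1=\frac12\sum_{T\in\mathcal C^\perp\setminus\{0\}}\ \prod_{t\in T}s_tv_{i_t}.$$
In $L_2(P_0)$, these functions have squared norm at most $2^n$. Their pairwise inner products are at most $2^nd^{-r/4}$ in absolute value.

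Suppose a query separates $J$ of the $P_v$ from $P_0$ by more than $\tau$. Cauchy–Schwarz gives $\tau^2<2^n(1/J+d^{-r/4})$. If $\tau^2\ge2^{n+1}d^{-r/4}$, this forces $J<d^{r/4}$. Answering $q$ queries according to $P_0$ is then valid for all but $qd^{r/4}$ of the vectors $v$. Each listed vector is correct for at most one $v$. ∎

Lemma A.1 solves this problem robustly in polynomial time. In the setting of Theorem 1.3, with $\gamma$ a constant near $1$, we may take $r=\Omega(n)$. In the setting of Theorem 1.5, with constant $\epsilon$ and large $k\le\log(1/\alpha)$, we may take $r=\Omega(k)$. Our reductions inspect individual samples, so this is evidence that their exponents are optimal, not a proof.

## References

- [BLMT22] G. Blanc, J. Lange, A. Malik, L.-Y. Tan. On the power of adaptivity in statistical adversaries. arXiv:2111.10352.
- [BRS11] B. Barak, P. Raghavendra, D. Steurer. Rounding semidefinite programming hierarchies via global correlation. FOCS 2011.
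- [CDGW19] Y. Cheng, I. Diakonikolas, R. Ge, D. Woodruff. Faster algorithms for high-dimensional robust covariance estimation. COLT 2019.
- [CLM20] S. Chen, J. Li, A. Moitra. Efficiently learning structured distributions from untrusted batches. arXiv:1911.02035.
- [CSV17] M. Charikar, J. Steinhardt, G. Valiant. Learning from untrusted data. arXiv:1611.02315.
- [DJKS22] A. Das, A. Jain, W. Kong, R. Sen. Efficient list-decodable regression using batches. arXiv:2211.12743.
- [DK23] I. Diakonikolas, D. Kane. *Algorithmic High-Dimensional Robust Statistics.* Cambridge University Press, 2023.
- [DKKLMS16] I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra, A. Stewart. Robust estimators in high dimensions without the computational intractability. FOCS 2016.
- [DKKLP25] I. Diakonikolas, D. Kane, S. Karmalkar, S. Liu, T. Pittas. Batch list-decodable linear regression via higher moments. arXiv:2503.09802.
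- [DKKLT21] I. Diakonikolas, D. Kane, D. Kongsgaard, J. Li, K. Tian. List-decodable mean estimation in nearly-PCA time. arXiv:2011.09973.
- [DKPPS21] I. Diakonikolas, D. Kane, A. Pensia, T. Pittas, A. Stewart. Statistical query lower bounds for list-decodable linear regression. arXiv:2106.09689.
- [DKRRY21] C. Dwork, M. Kim, O. Reingold, G. Rothblum, G. Yona. Outcome indistinguishability. arXiv:2011.13426.
- [DKS18] I. Diakonikolas, D. Kane, A. Stewart. Learning geometric concepts with nasty noise. STOC 2018.
- [DKS19] I. Diakonikolas, W. Kong, A. Stewart. Efficient algorithms and lower bounds for robust linear regression. SODA 2019.
- [FGRVX17] V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala, Y. Xiao. Statistical algorithms and a lower bound for detecting planted cliques. J. ACM, 2017.
- [FPV15] V. Feldman, W. Perkins, S. Vempala. On the complexity of random satisfiability problems with planted solutions. STOC 2015.
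- [HKRR18] Ú. Hébert-Johnson, M. Kim, O. Reingold, G. Rothblum. Calibration for the (computationally-identifiable) masses. arXiv:1711.08513.
- [JO20] A. Jain, A. Orlitsky. A general method for robust learning from batches. arXiv:2002.11099.
- [Kea98] M. Kearns. Efficient noise-tolerant learning from statistical queries. J. ACM, 1998.
- [KKK19] S. Karmalkar, A. Klivans, P. Kothari. List-decodable linear regression. arXiv:1905.05679.
- [QV18] M. Qiao, G. Valiant. Learning discrete distributions from untrusted batches. arXiv:1711.08113.
- [RY20] P. Raghavendra, M. Yau. List decodable learning via sum of squares. arXiv:1905.04660.
- [TTV09] L. Trevisan, M. Tulsiani, S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. CCC 2009.
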